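\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\D}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\sig}{\bm{\sigma}}

\title{Stacking and proper learning under poisoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In targeted poisoning, an adversary who knows the test example replaces a fraction $\eta$ of the training set. For a class of VC dimension $d$ and realizable data, a majority vote attains the optimal error $\Theta(d\eta)$. The optimal error of \emph{proper} learners, which must return a member of the class, has remained open, and the best general upper bound was $\widetilde O(\sqrt{d\eta})$. We determine it by analyzing the stability of a stacked ensemble. Over the worst class of dimension $d$, the optimal error of a randomized proper learner is $\Theta(d\eta\log(\eu/d\eta))$. If the best hypothesis has error at most $L$, the optimal excess error is
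\[
\Theta\Big(\sqrt{L\,d\eta\log(\eu/L)}+d\eta\log(\eu/d\eta)\Big).
\]
One algorithm attains these rates without knowing $L$, and it also attains fast rates under margin conditions. Randomness is essential: a VC class that is closed under pointwise limits has a robust deterministic proper learner if and only if its hollow star number is finite.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Ensembles are a standard defense against data poisoning. If many models are trained on small parts of the training set, a few forged examples reach only a minority of them, and the rest outvote that minority~\citep{levine,jia,gao}. The defense works even against a \emph{targeted} adversary, who sees the test example before replacing a fraction $\eta$ of the data. Hanneke, Karbasi, Mahmoody, Mehalel, and Moran~\citep{hkmmm} showed that for a class of Vapnik--Chervonenkis (VC) dimension $d$ it attains the optimal error, $\Theta(d\eta)$, when some hypothesis in the class is perfect.

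A vote, however, is usually not a member of the class. It cannot be used when the learner has to be \emph{proper}, that is, to deliver one halfspace, one rule, or one decision. The same authors built proper learners for special classes, with error $O(d^3\eta)$ for halfspaces, and left the optimal rate of proper learning open. For general classes, the best bound we know of is $\widetilde O(\sqrt{d\eta})$, even for noiseless data~\citep{gao,ckmw}.

Our learner can be viewed as a form of stacking~\citep{wolpert}. Arsov, Pavlovski, and Kocarev~\citep{arsov} identified the stacking of bagged models with weighted bagging. They proposed that the stability of such an ensemble is a product, with factors for the base models, the combiner, and the sampling of the bags. A similar structure suits proper learning for two reasons. A weighted ensemble becomes a proper learner when we draw one member according to the weights. Also, a product rule allows the adversary only to \emph{multiply} the probability of a mistake, whereas the earlier general bounds \emph{add} the probability that a bag is contaminated. We construct a stack for which a product rule holds, with stability measured by a ratio.

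Write $\phi(t)=t\log(\eu/t)$. Our results are the following:
\begin{itemize}
\item[$\bullet$] we give a randomized proper learner whose excess error under poisoning is $O\big(\sqrt{d\eta\,\phi(R^*)}+\phi(d\eta)\big)$, where $R^*$ is the unknown best error in the class, and which adapts to margin conditions (Theorems~\ref{thm:main} and~\ref{thm:rates});
\item[$\bullet$] we prove a matching lower bound for proper learners at every noise level (Theorem~\ref{thm:lower});
\item[$\bullet$] we characterize the closed classes for which the learner can be made deterministic, and show that for all other closed classes a deterministic proper learner can be driven to an error close to one (Theorem~\ref{thm:det}).
\end{itemize}
For noiseless data, the first result improves $\widetilde O(\sqrt{d\eta})$ to $O(d\eta\log(\eu/d\eta))$. In particular, the dependence on the dimension for properly learning halfspaces is linear, up to this logarithm.

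Section~\ref{sec:notation} fixes the model and Section~\ref{sec:ensembles} describes the algorithm. Section~\ref{sec:related} reviews earlier work and the results that we use. The analysis is in Section~\ref{sec:main}, and Section~\ref{sec:conclusion} lists what remains open.

\section{Notation and Prerequisites}
\label{sec:notation}

We use the following conventions.
\begin{itemize}
\item[$\bullet$] $\Pb[\cdot]$, $\E[\cdot]$, $I(\cdot)$: probability, expectation, and indicator
\item[$\bullet$] $c,C$: positive absolute constants, which may change between occurrences
\item[$\bullet$] $[k]=\{1,\ldots,k\}$; $\log$ is the natural logarithm
\item[$\bullet$] $\phi(t)=t\log(\eu/t)$, with $\phi(0)=0$; it is increasing and concave on $[0,1]$
\end{itemize}

Let $\mathcal Z=\mathcal X\times\{0,1\}$, and let $\Hc$ be a class of functions $\mathcal X\to\{0,1\}$ of finite VC dimension $d\ge1$. For $z=(x,y)$, put $\ell(h,z)=I(h(x)\ne y)$. The class of functions $\ell(h,\cdot)$ also has VC dimension $d$. For a distribution $P$ on $\mathcal Z$, let
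\[
R_{gen}(h)=\E_{z\sim P}[\ell(h,z)],\qquad R^*=R^*(P)=\inf_{h\in\Hc}R_{gen}(h).
\]
We call $P$ \emph{realizable} if $R^*=0$. The average loss of $h$ on a sequence $S$ of examples is $R_{emp}(h,S)$. As is customary, we assume that the suprema and selections below are measurable.

A learner $A$ maps a training set $\D=(z_1,\ldots,z_m)$ to a possibly random classifier. It is \emph{proper} if that classifier always belongs to $\Hc$. Let $q_\D(z)$ be the probability, over the coins of $A$, that the classifier errs on $z$.

The adversary has an integer budget $b\ge1$, known to the learner, and $\eta=b/m$. We assume throughout that $d\eta\le1$. Let $B(\D)$ consist of the training sets of size $m$ that differ from $\D$ in at most $b$ positions. The \emph{adversarial risk} is
\begin{equation}
R_{adv}(A,P)=\E_{\D\sim P^m,\,z\sim P}\Big[\sup_{\D'\in B(\D)}q_{\D'}(z)\Big].
\label{eq:adv}
\end{equation}
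Thus the adversary knows the algorithm, the training set, and the labeled test example, but not the learner's coins. This is the private-randomness model of~\citep{gao,ckmw}. For deterministic learners it is the model of~\citep{hkmmm}.

\section{Combining Predictors Without a Vote}
\label{sec:ensembles}

\subsection{Bagging as a proper learning approach}

Bagging~\citep{breiman} trains a model on each of many random bags of $n$ examples. Returning the model of a single random bag gives a proper learner. Its adversarial risk is at most its clean error plus the probability, at most $n\eta$, that the bag contains a forged example~\citep{gao}. For realizable data, balancing these terms gives $\widetilde O(\sqrt{d\eta})$. The square root reflects a real weakness of the method.

\begin{example}{\textbf{(Bagged empirical risk minimization)}}
\label{ex:bagging}

\noindent
Let $\Hc$ consist of the zero function and the indicators of single points of $[0,1]$. Let the inputs be uniform, with label $0$. Given the target $(x,0)$, the adversary overwrites $b$ examples with $(x,1)$. Almost surely, the only empirical risk minimizer on a contaminated bag is the indicator of $x$. A uniformly drawn bag is contaminated with probability at least $1-\eu^{-n\eta}$. On the other hand, any learner that uses only $n$ examples has error $\Omega(1/n)$ on some realizable distribution. Every choice of $n$ therefore has worst-case adversarial risk $\Omega(\sqrt\eta)$.
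\end{example}

\subsection{Pattern stacking as weighted bagging}

To do better, we take bags of size about $1/\eta$ and limit the harm that a contaminated bag can do. The first level of our stack holds one base model for every way in which $\Hc$ can behave on the bag. The combiner weights these models by their mistakes.

For $S=(z_1,\ldots,z_n)$ and $\G\subseteq\Hc$, define the set of \emph{loss patterns} and its weight by
\[
\Pi_S(\G)=\big\{(\ell(h,z_1),\ldots,\ell(h,z_n)):h\in\G\big\},
\qquad
W_S(\G)=\sum_{\sig\in\Pi_S(\G)}2^{-|\sig|},
\]
where $|\sig|$ is the number of ones in $\sig$. Each pattern is counted once, however many hypotheses produce it. The weight does not depend on the order of $S$.

\begin{algorithm}
\caption{Pattern stacking}
\label{alg:stack}
\begin{algorithmic}[1]
\Procedure{PatternStacking}{$\Hc,\D,b$}
\State $n\gets\lfloor m/(240b)\rfloor$; fix disjoint blocks $K_1,\ldots,K_n\subseteq[m]$, each of size $240b$
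\State Draw $r_t$ uniformly from $K_t$, independently for $t=1,\ldots,n$
\State $S\gets\D(\bm r)=(z_{r_1},\ldots,z_{r_n})$\Comment{The bag}
\For{$\sig\in\Pi_S(\Hc)$}
\State Pick $h_{S,\sig}\in\Hc$ with pattern $\sig$, by any rule depending on $(S,\sig)$\Comment{First level}
\State $\theta_{S,\sig}\gets2^{-|\sig|}/W_S(\Hc)$\Comment{Combiner}
\EndFor
\State \textbf{return} $h_{S,\sig}$ with probability $\theta_{S,\sig}$
\EndProcedure
\end{algorithmic}
\end{algorithm}

If $n<d$, the algorithm instead returns an arbitrary member of $\Hc$. Otherwise, it samples from a finite weighted ensemble indexed by $(\bm r,\sig)$, and
\begin{equation}
q_\D(z)=\E_{\bm r}\big[p(\D(\bm r),z)\big],
\qquad\text{where}\quad
p(S,z)=\sum_{\sig}\theta_{S,\sig}\,\ell(h_{S,\sig},z).
\label{eq:ensemble}
\end{equation}
The blocks make the indices $r_t$ both independent and distinct. In particular, $\D\sim P^m$ implies $\D(\bm r)\sim P^n$.

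\begin{example}{\textbf{(Imperfect base models dilute an attack)}}

\noindent
In Example~\ref{ex:bagging}, suppose that the bag contains $N\ge1$ forged examples. The indicator of $x$ makes no mistakes, the zero function makes $N$, and the indicator of each clean input makes $N+1$. The adversary's hypothesis receives weight
\[
\frac{1}{1+2^{-N}+(n-N)2^{-N-1}}\le\frac{2^{N+1}}{n},
\]
although it is the only one that fits the bag.
\end{example}

\section{Related work: learning under targeted poisoning}
\label{sec:related}

\subsection{Error bounds for improper and proper learners}

Gao, Karbasi, and Mahmoody~\citep{gao} established learnability when $\eta\to0$, including proper learnability by subsampling. The two theorems below give the known rates. We quote them only for comparison.

\begin{theorem}{\textup{\textbf{(Realizable learning)} \citep{hkmmm}}}
\label{thm:hkmmm}

\noindent
Let $|\Hc|\ge3$ and let $m$ be sufficiently large. A deterministic improper learner has $R_{adv}=O(d\eta)$ on all realizable distributions. Every learner, randomized or not, has $R_{adv}=\Omega(d\eta)$ on some realizable distribution. For halfspaces, a deterministic proper learner attains $O(d^3\eta)$.
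\end{theorem}

\begin{theorem}{\textup{\textbf{(Agnostic learning)} \citep[Thm.~1]{ckmw}}}

\noindent
The optimal worst-case value of $R_{adv}-R^*$ is $\sqrt{d\eta}$, up to logarithmic factors. The upper bound is attained by a randomized proper learner.
\end{theorem}

Without poisoning, properness is known to cost logarithmic factors~\citep{bhmz,hlz}, which improper learners can avoid at every noise level~\citep{mqz}. Two parameters from that theory will be needed.

\begin{definition}{\textbf{(Hollow star number and projection number)} \citep{bhmz}}

\noindent
A set of examples is realizable if some $h\in\Hc$ is correct on all of it. A hollow star is a finite set of examples that is not realizable, but whose proper subsets all are. The hollow star number $k_o$ is the supremum of the sizes of hollow stars.

The projection number $k_p$ is the least integer $k\ge2$, or $\infty$ if there is none, with the following property. For every finite multiset of hypotheses, some $h\in\Hc$ is correct on every example that is misclassified by less than a fraction $1/k$ of the multiset.
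\end{definition}

Halfspaces have $k_p=O(d)$, which is the basis of the proper learner in Theorem~\ref{thm:hkmmm}; see~\citep{bhmz,hkmmm}.

\subsection{Stability of ensembles and of exponential weights}

Bagging guarantees additive stability for arbitrary bounded base algorithms~\citep{soloff,barber}. The product rule of~\citep{arsov} was also stated for an additive notion, hypothesis stability. In that form it cannot hold without further assumptions, because a constant base model would make the product zero. Our stability bound can also be factored over the levels, and we prove the version that we need.

The combiner in Algorithm~\ref{alg:stack} is the exponential mechanism~\citep{mcsherry}, or the Gibbs posterior for a uniform prior on patterns~\citep{catoni}. Beimel, Nissim, and Stemmer~\citep{bns} used, in a privacy proof, the fact that one more example splits each pattern into at most two. Exponential weights on a cover built from a subsample appear in~\citep{dagan,ckmw}. The learner of~\citep{ckmw} keeps the subsample small enough to be clean with high probability, which ours does not. Relating the variance of a posterior to its generalization gap, as we do in Section~\ref{sec:gap}, is a familiar step in Bayesian leave-one-out analysis~\citep{watanabe}.

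Besides the inequalities of Fano and McDiarmid and Brouwer's fixed point theorem, we use two standard results.

\begin{proposition}{\textup{\textbf{(Size and density of VC sets)} \citep{sauer,hlw}}}
\label{prop:vc}

\noindent
Let $U\subseteq\{0,1\}^n$ have VC dimension at most $d\le n$. Then $|U|\le(\eu n/d)^d$, and at most $d|U|$ unordered pairs in $U$ differ in exactly one coordinate.
\end{proposition}

\begin{proposition}{\textup{\textbf{(Local deviations in VC classes)} \citep{gk,bousquet}}}
\label{prop:local}

\noindent
Fix $h_0\in\Hc$ and put $f_h=\ell(h,\cdot)-\ell(h_0,\cdot)$. Write $Pf$ for the mean of $f$, and $P_nf$ for its average on $n\ge d$ independent examples. For $d/n\le w\le1$ and $t\ge0$, with probability at least $1-\eu^{-t}$,
\[
\sup_{h:\,Pf_h^2\le w}|Pf_h-P_nf_h|
\le C\sqrt{\frac{w\,(d\log(\eu/w)+t)}{n}}+C\,\frac{d\log(\eu/w)+t}{n}.
\]
\end{proposition}

\noindent
The latter is the local maximal inequality for VC classes combined with Talagrand's concentration inequality.

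\section{Stability analysis of pattern stacking: why and when can a proper learner resist poisoning?}
\label{sec:main}

We first show that an attack can only amplify the stack's indecision about the test example, and only by a constant factor. We then bound the indecision by the gap between test error and training error on clean data. The last two parts treat lower bounds and deterministic learners.

Until Theorem~\ref{thm:rates}, we assume that $n=\lfloor1/(240\eta)\rfloor\ge d$. Put
\[
\epsilon_n=\frac dn\log_2\frac{\eu n}{d}.
\]
This quantity is at least $d/n$ and decreases with $n$.

\subsection{Stability of the two levels}

Fix $\G\subseteq\Hc$ and append an arbitrary example $z'$ to a bag $S$. Two things happen:
\begin{itemize}
\item[$(i)$] on the first level, each pattern in $\Pi_S(\G)$ is replaced by one or two extensions;
\item[$(ii)$] in the combiner, each extension keeps the weight of its parent or receives half of it.
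\end{itemize}
Multiplying the two effects gives $\frac12W_S(\G)\le W_{(S,z')}(\G)\le2W_S(\G)$. A replacement is a removal followed by an addition, so it changes $W_S(\G)$ by a factor of at most $4$.

Given a test example $z$, let $\Hc_z^j=\{h\in\Hc:\ell(h,z)=j\}$ for $j\in\{0,1\}$. We define the \emph{odds of a mistake} by
\[
\omega(S,z)=\frac{W_S(\Hc_z^1)}{W_S(\Hc_z^0)}\in[0,\infty].
\]
If one of the two subclasses is empty, then $\omega(\cdot,z)$ is identically $0$ or $\infty$, and the formulas below are read by continuity. In all cases, one replacement in $S$ changes $\omega$ by a factor of at most $16$.

If $h_{S,\sig}$ errs on $z$, then $\sig\in\Pi_S(\Hc_z^1)$. Also, $W_S(\Hc)\ge W_S(\Hc_z^j)$ for both $j$. However the base models were picked, we therefore have
\begin{equation}
p(S,z)\le\frac{W_S(\Hc_z^1)}{W_S(\Hc)}\le\min\{1,\omega(S,z)\}.
\label{eq:odds}
\end{equation}
We use three functions of the odds, and hence of $(S,z)$:
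\[
g=\frac{\omega}{2+\omega},\qquad u=\frac{\omega}{1+\omega},\qquad v=\min\{\omega,1/\omega\}.
\]
The last one measures indecision. It too changes by a factor of at most $16$ under one replacement.

Suppose that $S'$ differs from $S$ in at most $N$ positions. By Equation~\eqref{eq:odds}, $p(S',z)\le\min\{1,16^N\omega\}$, where $\omega=\omega(S,z)$. If $\omega\le1$, this is at most $16^Nv$. If $\omega>1$, it is at most $1=g+2/(2+\omega)\le g+2v$. In either case,
\begin{equation}
p(S',z)\le g(S,z)+2\cdot16^N\,v(S,z).
\label{eq:twolevels}
\end{equation}

\subsection{Stability of the bagged stack: why does contamination cost only a constant factor?}

Fix $\D$, $z$, and $\D'\in B(\D)$, and let $J$ be the set of altered positions. The bags $\D(\bm r)$ and $\D'(\bm r)$ differ in $N=\sum_tI(r_t\in J)$ positions. We want to average Equation~\eqref{eq:twolevels} over $\bm r$. The two factors $16^N$ and $v(\D(\bm r),z)$ are dependent, so we treat one block at a time. Let
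\[
\Phi_t=\E_{\bm r}\Big[v(\D(\bm r),z)\prod_{j\le t}16^{I(r_j\in J)}\Big],\qquad t=0,\ldots,n.
\]
Condition on all indices except $r_t$. As $r_t$ varies, any two values of $v$ are within a factor of $16$. Every value is therefore at most $16$ times the conditional mean. Since $16^{I(r_t\in J)}=1+15\,I(r_t\in J)$, it follows that
\[
\Phi_t\le\Big(1+15\cdot16\,\frac{|J\cap K_t|}{240b}\Big)\Phi_{t-1}\le \eu^{|J\cap K_t|/b}\,\Phi_{t-1}.
\]
The blocks are disjoint and $|J|\le b$, so $\Phi_n\le\eu\,\Phi_0$. Together with Equations~\eqref{eq:ensemble} and~\eqref{eq:twolevels}, this proves a bound that does not depend on the attack.

\begin{proposition}{\textup{\textbf{(Stability of pattern stacking)}}}
\label{prop:stability}

\noindent
For every training set $\D$ and every example $z$,
\[
\sup_{\D'\in B(\D)}q_{\D'}(z)\le\E_{\bm r}\big[g(\D(\bm r),z)+2\eu\,v(\D(\bm r),z)\big].
\]
Consequently, $R_{adv}\le\E[g]+2\eu\,\E[v]$, where the expectations are over $(S,z)\sim P^{n+1}$.
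\end{proposition}

\subsection{From stability to risk: why is the stack rarely undecided?}
\label{sec:gap}

\subsubsection{A bound for each distribution}

From now on, $(S,z)\sim P^{n+1}$ and there is no adversary. The product $(1+\omega)(2+\omega)$ is at most $6$ when $\omega\le1$, and at most $6\omega^2$ when $\omega\ge1$. Hence
\begin{equation}
u-g=\frac{\omega}{(1+\omega)(2+\omega)}\ge\frac v6.
\label{eq:gap}
\end{equation}
We will see that $\E[g]$ is a training error and that $\E[u]$ is nearly a test error.

\paragraph{The training error.}
We have $|\sig|=\log_2(1/\theta_{S,\sig})-\log_2W_S(\Hc)$ and $W_S(\Hc)\ge2^{-\min_{\sig}|\sig|}$. The entropy of the weights is at most $\log_2|\Pi_S(\Hc)|$. Proposition~\ref{prop:vc} thus gives
\begin{equation}
\min_hR_{emp}(h,S)\le\sum_{\sig}\theta_{S,\sig}\frac{|\sig|}{n}\le\min_hR_{emp}(h,S)+\epsilon_n.
\label{eq:gibbs}
\end{equation}
Let $R_n^*=\E[\min_hR_{emp}(h,S)]$. Then $R_n^*\le R_{n+1}^*\le R^*$. The first inequality holds because an empirical error on $n+1$ examples is the average of the empirical errors obtained by leaving out one example.

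Write $W=W_S(\Hc)$, $W^j=W_S(\Hc_z^j)$, and $S^+=(S,z)$. The patterns on $S^+$ that end in $0$ have total weight $W^0$, and those that end in $1$ have total weight $W^1/2$. Therefore
\[
W_{S^+}(\Hc)=W^0+\tfrac12W^1
\qquad\text{and}\qquad
g=\sum_{\sig}\theta_{S^+,\sig}\,\sigma_{n+1}.
\]
By exchangeability, $\E[g]=\E\big[\sum_{\sig}\theta_{S^+,\sig}|\sig|/(n+1)\big]$. Applying Equation~\eqref{eq:gibbs} to $S^+$ yields
\begin{equation}
R_n^*\le\E[g]\le R^*+\epsilon_n.
\label{eq:train}
\end{equation}

\paragraph{The test error.}
If a pattern on $S$ lies outside $\Pi_S(\Hc_z^0)$, its base model errs on $z$. Since $W\le W^0+W^1$, we obtain $p\ge(W-W^0)/W\ge(W-W^0)/(W^0+W^1)$. As $u=W^1/(W^0+W^1)$, this gives
\begin{equation}
u-p\le\frac{W^0+W^1-W}{W^0+W^1}\le\frac{W^0+W^1-W}{W_{S^+}(\Hc)}.
\label{eq:split}
\end{equation}
The numerator is the total weight of the patterns on $S$ that have two extensions to $S^+$.

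Join two members of $\Pi_{S^+}(\Hc)$ by an edge in direction $i$ if they differ only in coordinate $i$. Let $\Gamma_i$ be the sum of $\min\{\theta_{S^+,\sig},\theta_{S^+,\sig'}\}$ over the edges $\{\sig,\sig'\}$ in that direction. The right-hand side of Equation~\eqref{eq:split} equals $2\Gamma_{n+1}$. Put $U_s=\{\sig:\theta_{S^+,\sig}>s\}$. By Proposition~\ref{prop:vc},
\[
\sum_{i=1}^{n+1}\Gamma_i=\int_0^\infty\#\{\text{edges inside }U_s\}\,\mathrm ds\le d\int_0^\infty|U_s|\,\mathrm ds=d.
\]
All the $\Gamma_i$ have the same expectation, so
\begin{equation}
\E[u]\le\E[p]+\frac{2d}{n+1}\le\E[p]+2\epsilon_n.
\label{eq:test}
\end{equation}

\paragraph{The gap.}
Define
\begin{equation}
\Delta_n(P)=R^*+\E_{S\sim P^n}\Big[\sup_{h\in\Hc}\big(R_{gen}(h)-2R_{emp}(h,S)\big)\Big].
\label{eq:delta}
\end{equation}
This nonnegative quantity is a standard upper bound on the expected excess error of empirical risk minimization on $n$ clean examples. We have $\E[p]=\E\big[\sum_{\sig}\theta_{S,\sig}R_{gen}(h_{S,\sig})\big]$, so Equation~\eqref{eq:gibbs} implies
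\[
\E[p]\le\Delta_n(P)-R^*+2(R_n^*+\epsilon_n).
\]
Combining this with Equations~\eqref{eq:gap}, \eqref{eq:train}, and~\eqref{eq:test}, we find
\[
\tfrac16\E[v]\le\E[u]-\E[g]\le\Delta_n(P)-R^*+R_n^*+4\epsilon_n\le\Delta_n(P)+4\epsilon_n.
\]
We insert this bound and Equation~\eqref{eq:train} into Proposition~\ref{prop:stability}. Since $12\eu<33$ and $1+48\eu<132$, we have proved the following.

\begin{theorem}{\textup{\textbf{(Adversarial risk of pattern stacking)}}}
\label{thm:main}

\noindent
Let $n=\lfloor1/(240\eta)\rfloor\ge d$. Algorithm~\ref{alg:stack} is proper, and for every distribution $P$ it satisfies
\[
R_{adv}\le R^*+33\,\Delta_n(P)+132\,\frac dn\log_2\frac{\eu n}{d}.
\]
\end{theorem}

\subsubsection{Explicit rates}

It remains to bound $\Delta_n(P)$, which we do by the usual localization argument. Fix $h_0\in\Hc$. In the notation of Proposition~\ref{prop:local}, put
\[
\delta_h=R_{gen}(h)-R^*,\qquad w_h=\max\{Pf_h^2,\,d/n\},\qquad
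\xi=\sup_h\frac{|Pf_h-P_nf_h|}{\sqrt{\phi(w_h)d/n}+\epsilon_n}.
\]
For $j=0,\ldots,\lceil\log(n/d)\rceil$, apply that proposition with $w=\max\{\eu^{-j},d/n\}$ and with $t+j$ in place of $t$. Here $j\le\log(\eu/w)$, and each $h$ satisfies $w_h\le w\le\eu w_h$ for one of these values. A union bound gives $\Pb[\xi>C(1+t)]\le2\eu^{-t}$, and hence $\E[\xi^2]\le C$.

Next,
\[
R^*+R_{gen}(h)-2R_{emp}(h,S)=2(Pf_h-P_nf_h)-\delta_h+2\big(R_{gen}(h_0)-R_{emp}(h_0,S)\big).
\]
The last term has mean zero and does not depend on $h$. Thus
\begin{equation}
\Delta_n(P)\le\E\Big[\sup_h\Big(2\xi\sqrt{\phi(w_h)d/n}-\delta_h\Big)\Big]+C\epsilon_n.
\label{eq:offset}
\end{equation}

For a general distribution, choose $h_0$ with $\delta_{h_0}\le d/n$. Then $w_h\le2R^*+\delta_h+d/n$. If $w_h\le R^*$, we have $\phi(w_h)\le\phi(R^*)$. Otherwise, $\log(\eu/w_h)$ is at most both $\log(\eu/R^*)$ and $\log(\eu n/d)$. In both cases, $\phi(w_h)\le2\phi(R^*)+(\delta_h+d/n)\log(\eu n/d)$, so
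\[
\sqrt{\phi(w_h)d/n}\le\sqrt{2\phi(R^*)d/n}+\sqrt{\delta_h\epsilon_n}+\epsilon_n.
\]
Using $2\xi\sqrt{\delta_h\epsilon_n}-\delta_h\le\xi^2\epsilon_n$ in Equation~\eqref{eq:offset}, we get $\Delta_n(P)\le C\sqrt{\phi(R^*)d/n}+C\epsilon_n$.

Now suppose that a minimizer $h_0$ of $R_{gen}$ satisfies the margin, or Bernstein, condition
\begin{equation}
Pf_h^2\le\Lambda\,\delta_h^{\beta}\quad\text{for all }h\in\Hc,\qquad\text{where }\Lambda\ge1,\ 0<\beta\le1.
\label{eq:bernstein}
\end{equation}
Then $\sqrt{\phi(w_h)d/n}\le\sqrt{\Lambda\epsilon_n}\,\delta_h^{\beta/2}+\epsilon_n$. The inequality $s\,\delta^{\beta/2}-\delta\le s^{2/(2-\beta)}$ holds for all $s,\delta\ge0$, and its exponent is at most $2$. With $s=2\xi\sqrt{\Lambda\epsilon_n}$, it gives $\Delta_n(P)\le C(\Lambda\epsilon_n)^{1/(2-\beta)}+C\epsilon_n$.

Lastly, if $n\ge d$, then $1/(480\eta)\le n\le1/\eta$, so $d/n\le480\,d\eta$ and $\epsilon_n\le C\phi(d\eta)$. If $n<d$, then $\phi(d\eta)\ge d\eta>1/240$ and the bounds below are trivial. Theorem~\ref{thm:main} therefore has this consequence.

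\begin{theorem}{\textup{\textbf{(Rates of proper learning under poisoning)}}}
\label{thm:rates}

\noindent
For every class of VC dimension $d$ and every distribution, Algorithm~\ref{alg:stack} satisfies
\[
R_{adv}-R^*\le C\Big(\sqrt{R^*\,d\eta\log\frac{\eu}{R^*}}+d\eta\log\frac{\eu}{d\eta}\Big).
\]
Under Condition~\eqref{eq:bernstein}, it also satisfies
\[
R_{adv}-R^*\le C\big(\Lambda\,\phi(d\eta)\big)^{1/(2-\beta)}+C\phi(d\eta).
\]
\end{theorem}

The algorithm is given none of $R^*$, $\Lambda$, and $\beta$. For example, when labels from a member of $\Hc$ are flipped independently at a constant rate below $1/2$, Condition~\eqref{eq:bernstein} holds with $\beta=1$, and the excess error is $O(\phi(d\eta))$.

The proofs used only the functions $\ell(h,\cdot)$. Theorems~\ref{thm:main} and~\ref{thm:rates} thus hold for any decision problem with a $\{0,1\}$-valued loss class of VC dimension $d$, including problems where a majority vote is not defined.

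\subsection{Why can no proper learner do better?}
\label{sec:lower}

We use a class in which the learner must find rare points, as in the lower bounds for proper learning without poisoning~\citep{bhmz,hlz}. Those bounds vanish as $m$ grows. To obtain one that does not, we give the learner a distribution with only $O(1/\eta)$ atoms, so that the adversary can erase the atom being tested.

\paragraph{The class.}
Fix an integer $k\ge4$, and set
\[
M=\lceil4096/\eta\rceil,\qquad Y=8M/d,\qquad\kappa=\min\big\{1,\sqrt{k\log k/Y}\big\}.
\]
Let $\mathcal X=[d]\times[k]$. For $\bm a\in[k]^d$, let $h_{\bm a}(j,i)=I(i=a_j)$. These $k^d$ functions form a class of VC dimension $d$.

Under the distribution $P_{\bm a}$, all labels are $0$ and the group $j$ is uniform. Within group $j$, the point $i=a_j$ has probability $\tau=(1-\kappa)/(k-\kappa)\le1/k$, and every other point has probability $1/(k-\kappa)$. The error of $h_{\bm a'}$ under $P_{\bm a}$ is
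\begin{equation}
\tau+\frac{\kappa}{k-\kappa}\cdot\frac1d\sum_{j=1}^dI(a'_j\ne a_j).
\label{eq:hardrisk}
\end{equation}

Draw $\bm a$ uniformly. The $\chi^2$ divergence of a within-group law from the uniform law is $\kappa^2(k-1)/(k-\kappa)^2\le2\kappa^2/k$, and it bounds the Kullback--Leibler divergence. Given the other coordinates of $\bm a$, the mutual information between $a_j$ and $M$ examples from $P_{\bm a}$ is therefore at most $2M\kappa^2/(dk)\le\frac14\log k$. By Fano's inequality, any estimate of $a_j$ is wrong with probability at least $\frac34-\frac{\log2}{\log k}\ge\frac14$. By Equation~\eqref{eq:hardrisk}, any proper learner that sees only $M$ examples from $P_{\bm a}$ has average error at least
\begin{equation}
\tau+\frac{\kappa}{4k}.
\label{eq:fano}
\end{equation}

\paragraph{The attack.}
Given $\bm a$, draw $\zeta_0,\ldots,\zeta_M$ independently from $P_{\bm a}$, and let $Q$ be their empirical distribution. Then $\E[R^*(Q)]\le\tau$. Choosing the lightest point of each group shows that $R^*(Q)\le1/k$ always. If $\kappa=1$, then $Q$ is realizable.

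Generate $(\D,z)\sim Q^{m+1}$ as $\D=(\zeta_{t_1},\ldots,\zeta_{t_m})$ and $z=\zeta_{t_0}$, with independent uniform indices. Let $F$ be the set of indices that occur more than $b$ times among $t_1,\ldots,t_m$. Then $|F|\le1/\eta\le M/4096$. If $t_0\notin F$, the adversary overwrites every position $i$ having $t_i=t_0$ with a fixed example. If $t_0\in F$, it changes nothing. The result always lies in $B(\D)$, so this attack bounds the supremum in Equation~\eqref{eq:adv} from below.

Fix a proper learner $A$ and condition on $t_1,\ldots,t_m$. For each $t_0\notin F$, the poisoned training set is a function of the $M$ examples other than $\zeta_{t_0}$. The expected loss on $\zeta_{t_0}$ is then at least the quantity in~\eqref{eq:fano}.

For the indices in $F$, properness gives $\sum_{t\in F}q_\D(\zeta_t)\ge\min_hX_h$, where $X_h=\sum_{t\in F}\ell(h,\zeta_t)$. Given $\bm a$, each $X_h$ is binomial with success probability at least $\tau$. Hence, for $s>0$,
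\[
\E\big[\eu^{s(\tau|F|-X_h)}\big]\le\eu^{\tau|F|(s-1+\eu^{-s})}\le\eu^{\tau|F|s^2/2}.
\]
Summing over the $k^d$ hypotheses, applying Jensen's inequality, and optimizing $s$ gives $\E[\min_hX_h]\ge\tau|F|-\sqrt{2\tau|F|\,d\log k}$.

Averaging over $t_0$ and removing the conditioning, we obtain
\[
\E[R_{adv}(A,Q)]\ge\tau+\frac{\kappa}{8k}-\sqrt{\frac{2\tau d\log k}{4096M}}
=\tau+\frac{\kappa}{8k}-\frac1{16}\sqrt{\frac{\tau\log k}{Y}}.
\]
If $\kappa=1$, the subtracted term is zero. If $\kappa<1$, it is at most $\kappa/(16k)$, because $\tau\le1/k$. Some realization of $Q$ therefore satisfies
\begin{equation}
R_{adv}(A,Q)-R^*(Q)\ge\frac{\kappa}{16k}.
\label{eq:lower}
\end{equation}

\paragraph{The choice of $k$.}
Note that $2^{15}/(d\eta)\le Y\le2^{16}/(d\eta)$. Let $k_1$ be the least integer with $k_1\log k_1\ge Y$. Then $k_1\log k_1\le2Y$ and $k_1\ge\sqrt Y$, so
\[
\frac1{k_1}\ge\frac{\log Y}{4Y}\ge c\,\phi(d\eta).
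\]
Given $L\in[0,1]$, take $k=\min\{k_1,\lceil4/L\rceil\}$, with $k=k_1$ when $L=0$. If $k=k_1$, then $\kappa=1$ and $R^*(Q)=0$. Otherwise, $R^*(Q)\le1/k\le L$. In both cases $k\log k\le2Y$, which implies
\[
\frac\kappa k\ge\sqrt{\frac{\log k}{2Yk}}.
\]
Since $(\log k)/k\ge(\log k_1)/k_1\ge Y/k_1^2$, the right-hand side is at least $1/(\sqrt2\,k_1)$. Since $1/k\ge L/5$, we also have $(\log k)/k\ge\frac12\phi(1/k)\ge\frac1{10}\phi(L)$, so it is at least $c\sqrt{d\eta\,\phi(L)}$ as well. Equation~\eqref{eq:lower} now yields the converse to the first bound of Theorem~\ref{thm:rates}.

\begin{theorem}{\textup{\textbf{(Lower bound for proper learners)}}}
\label{thm:lower}

\noindent
Let $d,b\ge1$, $m\ge db$, and $L\in[0,1]$. There is a finite class of VC dimension $d$ such that every proper learner $A$, randomized or not, has a distribution $Q$ with $R^*(Q)\le L$ and
\[
R_{adv}(A,Q)-R^*(Q)\ge c\Big(\sqrt{L\,d\eta\log\frac{\eu}{L}}+d\eta\log\frac{\eu}{d\eta}\Big).
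\]
\end{theorem}

For $L=0$, comparison with Theorem~\ref{thm:hkmmm} shows that the worst-case price of properness is a factor of order exactly $\log(\eu/d\eta)$. More data does not reduce this price.

\subsection{When can the randomness be removed?}

\subsubsection{Rounding the weighted ensemble}

The ensemble in Equation~\eqref{eq:ensemble} is finite and has rational weights, so it is the uniform distribution on a finite multiset. If $k_p<\infty$, we can therefore return, deterministically, a hypothesis that is correct on every $z$ with $q_\D(z)<1/k_p$. Its loss is at most $k_p\,q_\D(z)$ for all $\D$ and $z$. Its adversarial risk is thus at most $k_p$ times that of Algorithm~\ref{alg:stack}.

Call $\Hc$ \emph{closed} if it is closed in the product topology of $\{0,1\}^{\mathcal X}$, as every class on a finite domain is. For such a class, $k_p\le\max\{2,k_o\}$~\citep{bhmz}. To see this, let $k=\max\{2,k_o\}$ be finite, and consider the examples misclassified by less than a fraction $1/k$ of a multiset. By a union bound, any $k$ of them are realizable, so they contain no hollow star. Every finite subset is then realizable, and by compactness so is the whole set.

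\subsubsection{Why do large hollow stars defeat deterministic learners?}

Hanneke et al.~\citep{hkmmm} combined the intermediate value theorem with concentration of measure to attack deterministic agnostic learners. We use a fixed point theorem in place of the intermediate value theorem, as has been done in the study of replicability~\citep{chase}.

Let $\{\zeta_1,\ldots,\zeta_k\}$ be a hollow star with $k\ge3$, let $A$ be deterministic and proper, and suppose that $m\ge8\log(2k)/\eta^2$. The output of $A$ always errs somewhere on the star. Let $E_i$ be the set of training sets, composed of examples from the star, for which the first such error is on $\zeta_i$.

Put $\alpha=\min\{1,(k-1)\eta/4\}$. For a probability vector $\bm\lambda$ on $[k]$, let $P_{\bm\lambda}$ give mass $\alpha\lambda_i$ to each $\zeta_i$, and an additional mass $1-\alpha$ to $\zeta_k$. Define
\[
\Psi_i(\bm\lambda)=\frac{\big(P_{\bm\lambda}^m(E_i)-\frac1{2k}\big)_+}{\sum_{j=1}^k\big(P_{\bm\lambda}^m(E_j)-\frac1{2k}\big)_+}.
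\]
The probabilities $P_{\bm\lambda}^m(E_i)$ are polynomials in $\bm\lambda$ that sum to one, so the denominator is at least $1/2$. Thus $\Psi$ maps the simplex continuously into itself, and it has a fixed point $\bm\lambda$. At this point,
\begin{equation}
P_{\bm\lambda}^m(E_i)\ge\frac1{2k}\qquad\text{whenever }\lambda_i>0.
\label{eq:fixed}
\end{equation}

Choose $j<k$ with $\lambda_j\le1/(k-1)$. Move the mass $\lambda_j$ to another coordinate in the support of $\bm\lambda$, call the result $\bm\lambda'$, and let $Q=P_{\bm\lambda'}$. Then $Q$ gives no mass to $\zeta_j$, so it is realizable. Its total variation distance from $P_{\bm\lambda}$ is $\alpha\lambda_j\le\eta/4$. It gives mass at least $\alpha$ to $\{\zeta_i:\lambda_i>0\}$.

Fix $i$ with $\lambda_i>0$, and let $\rho(\D)$ be the Hamming distance from $\D$ to $E_i$. Under $P_{\bm\lambda}^m$, McDiarmid's inequality and Equation~\eqref{eq:fixed} give $1/(2k)\le\exp(-2\E[\rho]^2/m)$. Hence
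\[
\E[\rho]\le\sqrt{m\log(2k)/2}\le\eta m/4.
\]
Coupling the two samples coordinate by coordinate shows that $\E[\rho]\le\eta m/2$ under $Q^m$. A second use of McDiarmid's inequality gives $Q^m(\rho>b)\le\eu^{-m\eta^2/2}$. Whenever $\rho\le b$, the adversary can force a mistake on $\zeta_i$. Summing over $i$ proves the second part of the next theorem. The first part follows from the rounding above and Theorem~\ref{thm:rates}, and the third follows from the other two.

\begin{theorem}{\textup{\textbf{(Deterministic proper learners)}}}
\label{thm:det}

\noindent
Let $\Hc$ have VC dimension $d$.
\begin{enumerate}
\item If $k_p<\infty$, a deterministic proper learner has $R_{adv}\le C\,k_p\,d\eta\log(\eu/d\eta)$ on every realizable distribution.
\item If $\Hc$ has a hollow star of size $k\ge3$ and $m\ge8\log(2k)/\eta^2$, every deterministic proper learner has a realizable distribution on which
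\[
R_{adv}\ge\big(1-\eu^{-m\eta^2/2}\big)\min\{1,(k-1)\eta/4\}.
\]
\item Let $\Hc$ be closed. If $k_o<\infty$, the worst-case realizable risk of a suitable deterministic proper learner tends to $0$ with $\eta$, uniformly in $m$. If $k_o=\infty$, then for every fixed $\eta>0$, the worst-case realizable risk of every deterministic proper learner tends to $1$ as $m\to\infty$.
\end{enumerate}
\end{theorem}

For example, the indicators of single points in a domain of $k\ge1+4/\eta$ points form a class of VC dimension one. Labeling all the points with $0$ gives a hollow star. For large $m$, every deterministic proper learner can be made to fail on almost all test examples, while pattern stacking has risk $O(\eta\log(\eu/\eta))$.

For halfspaces, Theorem~\ref{thm:rates} gives $O(d\eta\log(\eu/d\eta))$, which is within the logarithm of the lower bound in Theorem~\ref{thm:hkmmm}. Theorem~\ref{thm:det} gives $O(d^2\eta\log(\eu/d\eta))$ without randomness. These bounds improve on $O(d^3\eta)$ unless $\eta$ is exponentially small in $d^2$ and in $d$, respectively.

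\section{Conclusion}
\label{sec:conclusion}

We determined, up to absolute constants, the minimax risk of proper learning under targeted poisoning over classes of a given VC dimension, at every noise level. The upper bound comes from a stacked ensemble in which the base models, the combiner, and the sampling each contribute one factor to the stability. We also showed that, for closed classes, the hollow star number decides whether the learner can be deterministic.

Several questions remain. For deterministic learning of halfspaces, our bounds leave a gap between $d\eta$ and $d^2\eta$, apart from the logarithm. The guarantees for Algorithm~\ref{alg:stack} require the learner's coins to be hidden, and we do not know whether a proper learner can attain the same rates with public coins. The algorithm also enumerates up to $(\eu n/d)^d$ patterns, so it is not efficient in high dimension.

\end{document}
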